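# Doubly Adaptive Coordinate Sampling Attains Nuclear-Norm Complexity in Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $\ell_2$-regularized empirical risk minimization (ERM) with an $n\times d$ data matrix $A$ and arbitrary smooth convex losses. The cost of accelerated coordinate methods with importance sampling is governed by the sum of the row norms, or of the column norms, of $A$. We prove that sampling both the primal and the dual coordinates adaptively replaces these sums by the nuclear norm $\|A\|_*$, which is never larger and can be smaller by a factor of $\sqrt n$. For $(1/\gamma)$-smooth losses and regularization weight $\lambda$, our method reads $\tilde O(n+d+\|A\|_*/\sqrt{n\lambda\gamma})$ rows and columns per digit of accuracy. It uses $\tilde O(n+d)$ memory, solves no linear systems, and needs no assumption on its iterates. For square data with condition number $\kappa$ and singular values decaying like $1/j$, the number of reads falls from $n+\sqrt{n\kappa}$ to $\tilde O(n+\sqrt\kappa)$. We also prove that sampling from historical gradient maps, as in Liu et al. (2021), cannot attain this bound.

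*Keywords:* primal-dual methods; adaptive importance sampling; acceleration; nuclear norm; empirical risk minimization

## 1. Introduction

Many classification and regression tasks lead to the problem

$$\min_{x\in\mathbb R^d}\Big\{P(x)=\frac1n\sum_{i=1}^n\phi_i(a_i^\top x)+\frac\lambda2\|x\|^2\Big\},\tag{1}$$

where $a_i^\top$ is the $i$-th row of $A\in\mathbb R^{n\times d}$. We assume only that each $\phi_i$ is convex and $(1/\gamma)$-smooth. Examples are

- the logistic loss,
- the smoothed or squared hinge loss of support vector machines,
- the squared loss of ridge regression.

In the first two cases the curvature of a loss can be arbitrarily small, so the examples that matter change with $x$.

Problem (1) is equivalent to the saddle-point problem

$$\min_x\max_y\ \frac1ny^\top Ax-\frac1n\sum_{i=1}^n\phi_i^*(y_i)+\frac\lambda2\|x\|^2 .$$

Updating $y_i$ requires the row $a_i$, and updating $x_j$ requires the column $A^j$. We measure a coordinate method by the number of rows and columns it reads. With stationary importance sampling, SPDC (Zhang and Xiao, 2017) and accelerated primal coordinate descent (Allen-Zhu et al., 2016; Nesterov and Stich, 2017) need, respectively,

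$$O\Big(n+\frac{\sum_i\|a_i\|}{\sqrt{n\lambda\gamma}}\Big)\qquad\text{and}\qquad O\Big(d+\frac{\sum_j\|A^j\|}{\sqrt{n\lambda\gamma}}\Big)\tag{2}$$

reads per digit. If all rows have norm $R$, the first bound is $O(n+\sqrt{n\kappa})$ with $\kappa=R^2/(\lambda\gamma)$.

Several authors let the sampling distribution follow the iterates (Csiba et al., 2015; Perekrestenko et al., 2017; Stich et al., 2017). Our starting point is the work of Liu et al. (2021), who weight each coordinate by its gradient map, both in SPDC and in the doubly stochastic method DSPDC (Yu et al., 2015). Their ideal rule uses current gradient maps. Their algorithms SPDC-AIS and DSPDC-AIS use the values recorded at the last visit. Under additional assumptions they obtain a sharper rate for the ideal rule, but it is still of order $\sqrt{n\kappa}$. The doubly adaptive methods are not analyzed.

More is known for least squares. Agarwal et al. (2020) use leverage scores to replace $\sqrt{n\kappa}$ by $\sqrt{d\kappa}$. They extend this to losses whose curvature is bounded above and below, at a cost polynomial in the ratio of the two bounds. Dereziński and Sidford (2025) solve dense least-squares problems in a time governed by the nuclear norm, and even by smaller averages of the singular values. They do so by recursive preconditioning with stored sketches, which relies on a fixed Hessian.

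In this paper, we give a doubly adaptive method, MSPDC, that solves (1) for all smooth convex losses with

$$\tilde O\Big(n+d+\frac{\|A\|_*}{\sqrt{n\lambda\gamma}}\Big)\tag{3}$$

reads per digit and $\tilde O(n+d)$ memory. Here $\|A\|_*$ is the sum of the singular values. By the triangle inequality, it is at most either of the sums in (2).

To see the size of the gain, let $n=d$ and $\kappa=n^2$, let all rows and columns have the same norm, and let the $j$-th singular value be proportional to $1/j$. Both bounds in (2) are of order $n^{3/2}$. Replacing $n$ in $\sqrt{n\kappa}$ by the rank or by the effective dimension $\operatorname{tr}\,A^\top A(A^\top A+n\lambda\gamma I)^{-1}$ does not help, because both are of order $n$. The bound (3) is $\tilde O(n)$, so the running time is nearly linear in the size of $A$. To our knowledge, (3) was not previously known for the logistic or the smoothed hinge loss.

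The method rests on three observations.

1. If both variables change through sampled coordinates, then $Ax$ and $A^\top y$ can be maintained exactly. Current information about every coordinate is therefore available without further reads.
2. Momentum that is damped at every time scale keeps the accelerated rate and bounds the total movement of the coordinates at every time scale. Sampling in proportion to squared movement then needs few samples.
3. The sampled primal trajectory has a short description, so it cannot correlate much with the dual sampling errors.

Several ingredients are borrowed. Dyadic update schedules and sampling by squared relative change come from interior point methods (Cohen et al., 2019; van den Brand et al., 2020). Carmon et al. (2019) also sample from differences of iterates. Our outer loop is a form of iterative refinement (Adil et al., 2019). Lucas et al. (2019) use several momentum buffers, and our multi-lag inequality is of the type studied by Zames and Falb (1968). The description-length argument is standard in adaptive data analysis (Dwork et al., 2015).

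## 2. DOUBLY ADAPTIVE SAMPLING

Divide (1) by $\lambda$, divide $A$ by $\sqrt{n\lambda\gamma}$, and rescale the losses accordingly. From now on,

$$P(x)=\sum_{i=1}^n\phi_i(a_i^\top x)+\frac12\|x\|^2,$$

with convex 1-smooth $\phi_i$ and minimum value $P^*$. Let $1\le\sigma\le S$ satisfy $\|A\|_2\le\sigma$ and $\|A\|_*\le S$. Real arithmetic, square roots, logarithms, uniform random numbers, and evaluations of $\phi_i$ and $\phi_i'$ have unit cost.

Let $\Lambda=\lceil C_2\log(2ndS)\rceil$, and let $\eta$ be the largest power of two not exceeding $\Lambda^{-C_1}$. Here $C_1$ is a large absolute constant, and $C_2$ is large in terms of $C_1$. The letter $C$ denotes absolute constants independent of $C_1$ and $C_2$. We write $X\lesssim Y$ for $X\le\Lambda^CY$. Thus a factor $\eta$ outweighs any factor hidden by $\lesssim$.

One run of the method starts from a point $\bar x$ and a bound $\Delta\ge P(\bar x)-P^*$. Its parameters are

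$$\mu=\frac{\eta\Delta}{n+d+S},\qquad\mu'=\frac{\eta^2\Delta}{d+S},\qquad\beta=\frac\eta\sigma,\qquad M=\Big\lceil\frac{d+S}{\eta^3}\Big\rceil .$$

The number of iterations $T$ is the power of two with $1000\Lambda\le\beta T<2000\Lambda$. The set of time scales $\mathcal K=\{1,2,4,\dots,T\}$ has at most $\Lambda$ elements.

### 2.1. A Smoothed Model

We first replace the losses by functions whose curvature changes slowly. Let

$$\bar\phi_i(z)=\phi_i(a_i^\top\bar x+z)-\phi_i(a_i^\top\bar x)-\phi_i'(a_i^\top\bar x)z .$$

Put $q_j=2^j\sqrt\mu$ for $0\le j\le J$, where $J$ is the least integer with $q_J\ge4S\sqrt\Delta$. Then $2(J+2)\le\Lambda$. For a given $i$, let $m_0=\bar\phi_i'(q_0)$ and $m_j=\bar\phi_i'(q_j)-\bar\phi_i'(q_{j-1})$, so that $0\le m_j\le q_j$.

For each $j$ with $m_j>0$, define a *piece* $f$ by

$$f''(z)=\frac\mu{r(z)^2},\qquad r(z)=s+\operatorname{dist}\big(z,[q_j/4,q_j/2]\big),\qquad f(0)=f'(-\infty)=0,$$

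where $s>0$ solves $\mu q_j/(4s^2)+2\mu/s=m_j$. Then $f'(+\infty)=m_j$ and $f''\le\mu/s^2\le4$. Apply the same construction to $z\mapsto\bar\phi_i(-z)$ and reflect the resulting pieces.

List all pieces as $f_1,\dots,f_N$, with radii $r_1,\dots,r_N$. Here $N\le n\Lambda$. When $i$ indexes a piece, $a_i$ denotes the row to which it belongs. The model is

$$F(x)=\nabla P(\bar x)^\top x+\frac12\|x\|^2+\sum_{i=1}^Nf_i(a_i^\top x).$$

It satisfies $I\preceq\nabla^2F\preceq B:=I+4\Lambda A^\top A$. Let $x^*$ be its minimizer.

**Lemma 1.** *We have $F(0)-F(x^*)\le2\Delta$. If $F(x)\le F(x^*)+\Delta/10$, then $P(\bar x+x)-P^*\le7\Delta/8$.*

*Proof.* An unreflected piece has $f'=\mu/r$ to the left of $q_j/4$ and $f'=m_j-\mu/r$ to the right of $q_j/2$. Integration gives

$$m_j(z-q_j/2)_+-\mu\log(1+|z|/s)\le f(z)\le m_j(z-q_j/4)_++\mu\log(1+|z|/s).$$

For $|z|\le q_J$ the logarithm is at most $\Lambda/2$.

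Since $\bar\phi_i'$ is monotone, $\sum_jm_j(z-q_j)_+\le\bar\phi_i(z)$ for $z\ge0$. Likewise, $\bar\phi_i(z)\le\sum_jm_j(z-q_j/2)_++\mu/8$ for $0\le z\le q_J$. Hence, for $|z|\le q_J$, the pieces of example $i$ add up to a value between $\bar\phi_i(z)-\mu\Lambda^2$ and $\frac14\bar\phi_i(4z)+\mu\Lambda^2$.

Write $\bar P(x)=P(\bar x+x)-P(\bar x)$. As $n\mu\Lambda^2\le\Delta/100$, we obtain

$$\bar P(x)-\frac\Delta{100}\le F(x)\le\frac14\bar P(4x)+\frac\Delta{100}\qquad\text{for }\|x\|\le4\sqrt\Delta .$$

Let $G=P(\bar x)-P^*\le\Delta$, and let $h$ minimize $\bar P$. Strong convexity gives $\|h\|\le\sqrt{2\Delta}$, and it gives $\bar P\ge2\Delta$ on the boundary of the ball. Since $F$ is convex and $F(0)=0$, it follows that $F\ge\Delta$ outside the ball. Therefore

$$-1.01\Delta\le F(x^*)\le F(h/4)\le-G/4+\Delta/100 .$$

A point $x$ as in the statement lies in the ball, so $G+\bar P(x)\le3G/4+0.12\Delta\le7\Delta/8$. □

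We measure the movement of piece $i$ in the coordinate $\vartheta_i(z)=\int_0^zdv/r_i(v)$. Let $D_i(z',z)=f_i(z')-f_i(z)-f_i'(z)(z'-z)$ and $\omega(v)=v-\log(1+v)$. Since $r_i$ is 1-Lipschitz,

$$D_i(z',z)\ge\mu\,\omega\Big(\frac{|z'-z|}{r_i(z)}\Big)\ge\frac\mu{16}\min\{1,|\vartheta_i(z')-\vartheta_i(z)|\}^2.\tag{4}$$

For the second inequality, put $v=|z'-z|/r_i(z)$. If $v\le1/2$, then $\omega(v)\ge v^2/4$ and $|\vartheta_i(z')-\vartheta_i(z)|\le2v$. Otherwise $\omega(v)\ge1/16$.

Moreover, $\log r_i$ is 1-Lipschitz as a function of $\vartheta_i$. So $|\vartheta_i(z')-\vartheta_i(z)|\le o\le1$ implies

$$r_i(z')\le3r_i(z),\qquad|z'-z|\le3o\,r_i(z),\qquad|f_i'(z')-f_i'(z)|\le\frac{3\mu o}{r_i(z)}\le6\sqrt\mu\,o.\tag{5}$$

### 2.2. MSPDC

The multiscale stochastic primal-dual coordinate method (MSPDC) splits the primal and dual trajectories into time scales and samples each scale separately.

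A *block* is an integer interval $I=(b-k,b]$, where $k$ is a power of two and $b$ is a positive multiple of $k$. We always write $k$ and $b$ for the length and right end of $I$. Let $I^+$ be the block of length $2k$ that contains $I$, and let $I+k$ be the next block of length $k$. Define

$$H_I(t)=\min\Big\{1,\frac{(t-b+1)_+}k\Big\},\qquad\tilde H_I(t)=H_I(t)\,\frac{t-b+k}k,$$

$$\chi_I=H_I-H_{I^+},\qquad\psi_I=\tilde H_I-\tilde H_{I^+}-\tilde H_{(I+k)^+}.$$

For a sequence $v$, write

$$(\partial v)_t=v_t-v_{t-1},\qquad\delta_Iv=v_b-v_{b-k},\qquad\delta_I^2v=v_b-2v_{b-k}+v_{b-2k}.$$

For scalar $v$, let $\mathrm{TV}(v)=\sum_t|(\partial v)_t|$.

**Lemma 2.** *The functions $\chi_I$ and $\psi_I$ vanish outside $[b,b+4k)$. They satisfy $\mathrm{TV}(\chi_I)\le C$, $\mathrm{TV}(\psi_I)\le C$ and $\mathrm{TV}(\partial\psi_I)\le C/k$. If $v_t=0$ for $t\le0$, then*

$$v_t=\sum_I\chi_I(t)\,\delta_Iv=\sum_I\psi_I(t)\,\delta_I^2v .$$

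*Proof.* All the functions $H$ involved are zero before $b$ and equal to one from $b+4k-1$ on. From that time on, the affine factors in $\psi_I$ cancel. The variation bounds hold because $\chi_I$ and $\psi_I$ are continuous piecewise quadratic functions of $(t-b)/k$, with boundedly many pieces and bounded coefficients.

Summing $H_I(t)\delta_Iv$ or $\tilde H_I(t)\delta_I^2v$ over the blocks of length one gives $v_t$. A first difference at scale $2k$ is the sum of two consecutive ones at scale $k$. A second difference at scale $2k$ is the sum of three consecutive ones at scale $k$, with weights $1,2,1$. Both sums therefore telescope over the scales, and the scales $k>t$ contribute nothing. □

We call $I$ *active* during $[b,b+4k)$. At most $4\Lambda$ blocks are active at any time $t\le T$.

**Primal sampling.** For $\alpha\ne0$, let $\operatorname{rd}(\alpha)$ be the unbiased random rounding of $\alpha$ to one of the two nearest multiples of $\min\{d,\lceil1/|\alpha|\rceil\}$. Let $\operatorname{rd}(0)=0$. The result is an integer, and

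$$\operatorname{Var}\operatorname{rd}(\alpha)\le2,\qquad\Pr[\operatorname{rd}(\alpha)\ne0]\le\alpha^2+d^{-2}.\tag{6}$$

The method keeps a dense sequence $u_t$, but evaluates the losses only at its sampled version

$$x_t=\sum_I\psi_I(t)\,k\beta\sqrt{\mu'}\,\operatorname{rd}(\alpha_I),\qquad\alpha_I=\frac{\delta_I^2u}{k\beta\sqrt{\mu'}}.\tag{7}$$

The coordinates of $\alpha_I$ are rounded independently, once, at time $b$.

**Dual sampling.** Set $x_t=0$ for $t\le0$, and let $y_{i,t}=f_i'(a_i^\top x_t)$. Let $\operatorname{osc}_i[s,t]$ be the maximum minus the minimum of $\vartheta_i(a_i^\top x_{t'})$ over $s\le t'\le t$. For an active block $I$, define

$$p_{I,i}(t)=\min\Big\{1,\Big\lceil\frac k{\eta^2T}+\frac{\|a_i\|^2}{\sigma^2}+\frac{\operatorname{osc}_i[b-k/\eta^2,\,t]^2}{\eta^6}\Big\rceil_2\Big\},\tag{8}$$

where $\lceil\cdot\rceil_2$ rounds up to a power of two. The three terms are a uniform part, a Lipschitz part and an adaptive part.

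Each pair $(I,i)$ has one independent uniform variable $U_{I,i}\in[0,1]$. The gradient estimate is

$$\hat g_t=\nabla F(0)+x_t+\sum_I\chi_I(t)\sum_{i=1}^N\frac{\mathbf 1\{U_{I,i}\le p_{I,i}(t)\}}{p_{I,i}(t)}\,(\delta_Iy_i)\,a_i.\tag{9}$$

The probability (8) can grow while $I$ is active. A coordinate that was sampled with a large weight therefore loses that weight as soon as its prediction starts to move.

**Algorithm 1** MSPDC (one run)

1. **Input:** $\bar x$, $\Delta$, $\sigma$, $S$.
2. **Initialize:** build $F$. Set $u_t=0$ for $t\le1$, and $\bar w^k=0$ for $k\in\mathcal K$.
3. **for** $t=1,\dots,T$ **do**
4. &emsp; Draw $\operatorname{rd}(\alpha_I)$ for each block $I$ ending at $t$.
5. &emsp; If more than $M$ of the integers drawn so far are nonzero, or one exceeds $M$ in absolute value, return $\bar x$.
6. &emsp; Compute $x_t$, the probabilities, and $\hat g_t$ by (7)–(9). If this would bring the number of row reads above $(n+d+S)\eta^{-10}$, return $\bar x$.
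7. &emsp; Perform the updates
$$w_t=\frac{\sum_{k\in\mathcal K}\bar w^k/k-\beta^2\hat g_t}{\beta+\sum_{k\in\mathcal K}1/k},\qquad u_{t+1}=u_t+w_t,\qquad\bar w^k\leftarrow\bar w^k+\frac{w_t-\bar w^k}k\quad(k\in\mathcal K).$$
8. **end for**
9. **Output:** $\bar x+\frac1T\sum_{t=1}^Tx_t$.

### 2.3. Implementation of the Sampling

For each active block we store $\operatorname{rd}(\alpha_I)$ and $A\operatorname{rd}(\alpha_I)$. Computing the latter takes one column read per nonzero integer. The vectors $x_t$ and $Ax_t$ are then combinations of at most $4\Lambda$ stored vectors.

We also store the inner sum in (9) for each active block. It changes only when $p_{I,i}$ is first set or is raised, and only if $U_{I,i}\le p_{I,i}$. Each change takes one row read. Since $p_{I,i}\ge1/T$, a pair causes at most $\Lambda$ changes.

For each scale, it suffices to keep the values of $u$ and $y$ at the last two block ends, and the extreme values of each $\vartheta_i$ over the current block and the last $\eta^{-2}+4$ blocks. Hence the memory is $\tilde O(n+d)$. Apart from the reads, an iteration takes $\tilde O(n+d)$ operations. Building $F$ and evaluating $P$ take $O(n)$ row reads.

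### 2.4. Convergence Analysis

The full method starts from $\bar x=0$ and $\Delta=\frac12\|\nabla P(0)\|^2$. It performs $L=\lceil\log_{8/7}((1+\sigma^2)/\epsilon)\rceil$ stages. Each stage makes $\lceil\log_2(L/\delta)\rceil$ independent runs of Algorithm 1, keeps the output with the smallest value of $P$, and multiplies $\Delta$ by $7/8$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$. With probability at least $1-\delta$, the method returns $x$ with*

$$P(x)-P^*\le\epsilon\,(P(0)-P^*).$$

*It reads $\tilde O((n+d+S)\log\frac1\epsilon)$ rows and $\tilde O((d+S)\log\frac1\epsilon)$ columns, performs $\tilde O((n+d)\sigma\log\frac1\epsilon)$ further operations, and stores $\tilde O(n+d)$ numbers. Here $\tilde O$ hides powers of $\log(2ndS)$ and a factor $\log(L/\delta)$.*

To prove the theorem, we analyze one run. We ignore the limit on row reads in line 6 until the end.

Let $\tau$ be the iteration at which line 5 stops the run, or $T$ if it does not. Define $x_\tau$ by (7) in either case. For the analysis only, set $\hat g_\tau=\nabla F(x_\tau)$, define $w_\tau$ from it by line 7, and set $x_t=x^*$ for $t>\tau$. On $[1,\tau]$, let $g_t=\nabla F(x_t)$ and $\xi_t=\hat g_t-g_t$. The sequences $g,\hat g,\xi,w$ are zero outside $[1,\tau]$.

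Inner products and norms of sequences sum over time. Let $(\mathsf Lv)_t=v_{t-1}$, and define

$$\mathcal M=\beta+\sum_{\ell\ge1}c_\ell(1-\mathsf L^\ell),\qquad c_\ell=\sum_{k\in\mathcal K}\frac1{k^2}\Big(1-\frac1k\Big)^{\ell-1},$$

with $0^0=1$. Line 7 says that

$$(\mathcal Mw)_t=-\beta^2\hat g_t\qquad(1\le t\le\tau).\tag{10}$$

The coefficients $c_\ell$ are nonincreasing, and

$$c_1\ge1,\qquad\sum_\ell\ell c_\ell=|\mathcal K|\le\Lambda,\qquad c_\ell\ge\frac1{16\ell^2}\quad(\ell\le2T).\tag{11}$$

For the last bound, keep the term with $\ell\le k<2\ell$ if $\ell\le T$, and the term $k=T$ otherwise.

For finitely supported $v$, put

$$\|v\|_{\mathcal M}^2=\langle v,\mathcal Mv\rangle=\beta\|v\|^2+\frac12\sum_\ell c_\ell\|v-\mathsf L^\ell v\|^2 .$$

With $D(x',x)=F(x')-F(x)-\nabla F(x)^\top(x'-x)$, the quantities to be controlled are

$$Q=\sum_{\ell\ge1}c_\ell\sum_{t\ge1}D(x_{t-\ell},x_t),\qquad Z=\langle g,x-x^*\rangle,\qquad W=\Delta+Q+\beta Z+\beta^{-2}\|w\|_{\mathcal M}^2 .$$

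The random variable $W$ is bounded, because $T$, the weights in (9) and the rounding errors are bounded. Note that $Z=\sum_{t\ge1}\big(D(x_t,x^*)+D(x^*,x_t)\big)$.

Below, $\mathcal T$ stands for either $\partial$ or $\mathcal M$. In both cases,

$$\mathcal T=\beta'+\sum_\ell c_\ell'(1-\mathsf L^\ell),\qquad0\le\beta'\le\beta,\quad0\le c_\ell'\le c_\ell .$$

**Lemma 3.** *The following hold for finitely supported sequences.*

(a) *$|\langle v,\mathcal Tv'\rangle|\lesssim\|v\|_{\mathcal M}\|v'\|_{\mathcal M}$, and $\|v-\mathsf L^kv\|^2\le Ck\|v\|_{\mathcal M}^2$.*

(b) *If $v$ is scalar and supported in $[1,T]$, then $\|v\|_{\mathcal M}\lesssim\mathrm{TV}(v)$.*

(c) *If at most $C\Lambda$ of the sequences $v_I$ are nonzero at each time, then $\|\sum_Iv_I\|_{\mathcal M}^2\lesssim\sum_I\|v_I\|_{\mathcal M}^2$.*

*Proof.* The quadratic form $\|\cdot\|_{\mathcal M}^2$ has Fourier weight $m(\theta)=\beta+\sum_\ell c_\ell(1-\cos\ell\theta)$ for $|\theta|\le\pi$. If $|\theta|\ge\pi/(2T)$, each $\ell\le\pi/|\theta|$ contributes at least $\theta^2/(8\pi^2)$, by (11). Otherwise $\beta\ge|\theta|$. Thus $|\theta|\le Cm(\theta)$ for all $\theta$.

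The symbol of $\mathcal T$ has modulus at most $\beta+\Lambda|\theta|$, and $|1-e^{\mathrm ik\theta}|^2\le2k|\theta|$. This gives (a). Part (b) follows from $\|v\|^2\le T\,\mathrm{TV}(v)^2$ and $\|v-\mathsf L^\ell v\|^2\le\ell\,\mathrm{TV}(v)^2$. For (c), apply the Cauchy–Schwarz inequality to each term in the definition of the norm. □

We next describe the dual sampling error. Call a pair $(I,i)$ *light* if $b<\tau$ and $p_{I,i}(b)<1$. Put $o_{I,i}=\operatorname{osc}_i[b-k,b]$ for light pairs, and $o_{I,i}=0$ otherwise. By (8), light pairs have $o_{I,i}\le\eta^3$ and $k\le\eta^2T$.

By Lemma 2,

$$\xi_t=\sum_{I,i}\nu_{I,i}(t)\,a_i,\qquad\nu_{I,i}(t)=\mathbf 1\{t<\tau\}\Big(\frac{\mathbf 1\{U_{I,i}\le p_{I,i}(t)\}}{p_{I,i}(t)}-1\Big)\chi_I(t)\,\delta_Iy_i .$$

Only light pairs contribute. Define

$$V_{I,i}=1\big/\max\{U_{I,i},\ 1/T,\ \|a_i\|^2/\sigma^2\}.$$

Then $V_{I,i}\ge1$ and $\mathbb EV_{I,i}\le1+\log T\lesssim1$. The weight of $(I,i)$ in (9) is zero until $p_{I,i}$ reaches $U_{I,i}$. It then takes a value at most $V_{I,i}$ and never increases again. Together with (5), this gives

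$$\sup_t|\nu_{I,i}(t)|\le\mathrm{TV}(\nu_{I,i})\le\frac{CV_{I,i}\,\mu\,o_{I,i}}{r_i(a_i^\top x_b)}\le CV_{I,i}\sqrt\mu\,o_{I,i}.\tag{12}$$

The variables $U_{I,1},\dots,U_{I,N}$ are independent of $x_1,\dots,x_b$ and of the event $\{b<\tau\}$.

Finally, let $\bar p_{I,i}$ be the largest value of $p_{I,i}(t)$ at an active time $t<\tau$, or zero if there is no such time. Let $\Pi=\sum_{I,i}\bar p_{I,i}$.

**Lemma 4.** *We have $\mu\sum_{I,i}o_{I,i}^2\lesssim W$ and $\Pi\lesssim\eta^{-8}W/\mu$.*

*Proof.* We first show that, for each $k\in\mathcal K$,

$$\mu\sum_i\sum_{b=k,2k,\dots}\min\{1,\operatorname{osc}_i[b-k,b]\}^2\lesssim Q.\tag{13}$$

The argument is the chaining of Garsia et al. (1970). Fix $i$ and $b$, and consider the pseudometric

$$\varrho(s,t)=\min\{1,|\vartheta_i(a_i^\top x_s)-\vartheta_i(a_i^\top x_t)|\}.$$

Let $h(s)=\varrho(s,b-k)$ on $E=\{b-k,\dots,b+k-1\}$. Repeated halving gives, for each $s\in E$, a chain $\{s\}=E_0\subset E_1\subset\dots\subset E$ with at most $\Lambda$ steps.

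The squared difference of the means of $h$ on $E_{j-1}$ and $E_j$ is at most $2|E_j|^{-2}\sum_{t,t'\in E_j}\varrho(t,t')^2$. A pair $t,t'$ lies only in sets with $|E_j|>|t-t'|$. Since $h(b-k)=0$, the Cauchy–Schwarz inequality yields

$$\max_Eh^2\lesssim\sum_{t,t'\in E,\ t'<t}\frac{\varrho(t',t)^2}{(t-t')^2}.$$

Now sum over $i$ and $b$. Each pair of times occurs for at most two values of $b$, so (4) and (11) give (13). The first claim follows.

For the second claim, the first two terms of (8) contribute $\lesssim n\eta^{-2}+T\|A\|_F^2/\sigma^2$ to $\Pi$. This is $\lesssim\eta^{-2}(n+S)$, because $\|A\|_F^2\le\sigma S$.

The third term matters only if $k<\eta^2T$. In that case, the nonnegative part of its window is covered by three blocks of length $k/\eta^2$, taken with their left endpoints. Each such block is used $O(\eta^{-2})$ times. By (13), the contribution is $\lesssim\eta^{-8}Q/\mu$. □

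**Lemma 5.** *We have $\|B^{-1/2}g\|_{\mathcal M}^2\lesssim W$ and $\mathbb E\|\hat g\|_{\mathcal M}^2\lesssim\sigma^2\,\mathbb EW$.*

*Proof.* Convexity and $\nabla^2F\preceq B$ imply $\|B^{-1/2}(\nabla F(x)-\nabla F(x'))\|^2\le2D(x',x)$. This bounds the terms $g_t-g_{t-\ell}$ with $t>\ell$ in terms of $Q$, and it gives $\|B^{-1/2}g\|^2\le2Z$. For $1\le t\le\ell$, we use $\|B^{-1/2}g_t\|^2\le4D(0,x_t)+8\Delta$. The first claim follows, and so $\|g\|_{\mathcal M}^2\lesssim\sigma^2W$.

Let $\Xi_I=\|\sum_iV_{I,i}a_ia_i^\top\|_2$. For all scalars $h_i$, we have $\|\sum_ih_ia_i\|^2\le\Xi_I\sum_ih_i^2/V_{I,i}$. Lemma 3(b,c) and (12) therefore give

$$\|\xi\|_{\mathcal M}^2\lesssim\mu\sum_{I,i}\Xi_IV_{I,i}\,o_{I,i}^2 .$$

We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). It states that independent positive semidefinite $d\times d$ matrices $X_i$ of norm at most $K$ satisfy

$$\mathbb E\Big\|\sum_iX_i\Big\|_2\le2\Big\|\sum_i\mathbb EX_i\Big\|_2+K\log d .$$

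Here $V_{I,i}\|a_i\|^2\le\sigma^2$. Separating the $i$-th summand of $\Xi_I$ from the others, we get $\mathbb E[\Xi_IV_{I,i}]\lesssim\sigma^2$. This factor is independent of $o_{I,i}$, so Lemma 4 completes the proof. □

The next two lemmas bound the effects of dual and primal sampling.

The *transcript* of a run consists of $\tau$ and the integers drawn before iteration $\tau$. It determines $x_t$ for all $t<\tau$. By line 5, the number of possible transcripts is at most $T(4TdM+1)^M\le\exp(\Lambda M)$.

Suppose that $X$ is a function of a transcript and of the variables $U$, and that $\mathbb E_U\exp X\le2$ for each *fixed* transcript. Sum over the transcripts and apply Jensen's inequality. For the actual transcript, which depends on $U$, this gives

$$\mathbb EX\le2\Lambda M.\tag{14}$$

**Lemma 6.** *We have $\mathbb E|\langle\xi,\mathcal T(x-x^*)\rangle|\lesssim\eta\,\mathbb EW$.*

*Proof.* For a pair $(I,i)$, write $z_t=a_i^\top x_t$, $z^*=a_i^\top x^*$ and $\bar k=k/\eta^2$. Its contribution is $\sum_t\nu_{I,i}(t)(\mathrm{loc}_t+\mathrm{rem}_t)$, where

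$$\mathrm{loc}_t=\sum_{\ell\le\bar k}c_\ell'(z_t-z_{t-\ell})+\Big(\beta'+\sum_{\ell>\bar k}c_\ell'\Big)(z_t-z_b),$$

$$\mathrm{rem}_t=\beta'(z_b-z^*)+\sum_{\ell>\bar k}c_\ell'(z_b-z_{t-\ell}).$$

By (11), light pairs satisfy

$$k\Big(\beta+\sum_{\ell>\bar k}c_\ell\Big)\lesssim\eta^2.\tag{15}$$

*The local terms.* Fix a transcript, so that only the variables $U$ are random. Split the active times $t<\tau$ of $I$ into at most $\Lambda$ intervals on which $p_{I,i}(t)$ is a constant $p$. Intervals with $p=1$ contribute nothing.

Consider an interval $E$ with $p<1$. By (8), the oscillation from time $b-\bar k$ to the end of $E$ is at most $o=\eta^3\sqrt p$. By (5), $|z_s-z_b|\le3o\,r_i(z_b)$ throughout this range, and $|\delta_Iy_i|\le3\mu o/r_i(z_b)$. For $\ell\le\bar k$, summation by parts gives

$$\Big|\sum_{t\in E}\chi_I(t)(z_t-z_{t-\ell})\Big|\le C\ell\,o\,r_i(z_b).$$

By (11) and (15), the interval therefore contributes $(\mathbf 1\{U_{I,i}\le p\}/p-1)h_E$, where $h_E$ is deterministic and $|h_E|\lesssim\mu\eta^6p$.

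Let $Y_{I,i}$ be the sum of these contributions over the intervals. The variables $Y_{I,i}$ are independent and centered. For some $K\lesssim\mu\eta^6$ that does not depend on the transcript, they satisfy $|Y_{I,i}|\le K$ and $\mathbb EY_{I,i}^2\le K^2\bar p_{I,i}$.

Since $\exp(v)\le1+v+v^2$ for $|v|\le1$, inequality (14) applies to

$$X=\frac{\eta^3}K\Big|\sum_{I,i}Y_{I,i}\Big|-\eta^6\Pi .$$

With Lemma 4, we obtain for the actual run

$$\mathbb E\Big|\sum_{I,i}Y_{I,i}\Big|\lesssim\mu\eta^9\,\mathbb E\Pi+\mu\eta^3M\lesssim\eta\,\mathbb EW .$$

*The remote terms.* For $t<b+4k$, the value $\mathrm{rem}_t$ is determined by $x_1,\dots,x_b$. We may therefore apply (12) and take the expectation of $V_{I,i}$ separately. It remains to bound the sum of $\mu\,o_{I,i}|\mathrm{rem}_t|/r_i(z_b)$ over the light pairs and their active times.

We have $av\le\omega(v)+a^2$ for $v\ge0$ and $0\le a\le1/2$. Use this with $a=o_{I,i}/\eta$. Together with (4) and (5), it gives, for every $z'$ and every $s\in I$,

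$$\frac{\mu\,o_{I,i}\,|z_b-z'|}{r_i(z_b)}\le C\eta\,D_i(z',z_s)+\frac{C\mu\,o_{I,i}^2}\eta .$$

We average this inequality over $s\in I$. By (15) and Lemma 4, the last term contributes $\lesssim\eta W$ in total.

For $z'=z^*$, the first term contributes at most $C\eta\beta Z$ per scale.

For $z'=z_{t-\ell}$, the lag between $z'$ and $z_s$ is $\ell'=\ell-(t-s)$. It lies in $[1,\ell]$, so $c_\ell\le c_{\ell'}$. At a given scale, each $(s,\ell')$ arises from at most $4k$ pairs $(t,\ell)$, and the averaging supplies a factor $1/k$. The contribution is thus at most $C\eta Q$ per scale. □

The nuclear norm enters through the following lemma. At each time scale, rounding errors in directions of low curvature barely affect the losses, while the directions of high curvature are few.

**Lemma 7.** *We have $\mathbb E|\langle\hat g,\mathcal T(x-u)\rangle|\lesssim\eta\,\mathbb EW$.*

*Proof.* Let $\zeta_I=k\beta\sqrt{\mu'}(\operatorname{rd}(\alpha_I)-\alpha_I)$ if $b\le\tau$, and $\zeta_I=0$ otherwise. By Lemma 2, $x-u=\sum_I\psi_I\zeta_I$ up to time $\tau$. By (6), conditionally on all the variables $U$ and on the earlier roundings,

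$$\mathbb E[\zeta_I\zeta_I^\top]\preceq2(k\beta)^2\mu'I.\tag{16}$$

Let $\zeta_I^{\rm hi}$ be the projection of $\zeta_I$ onto the eigenspaces of $B$ with eigenvalue above $(k\beta)^{-2}$, and let $\zeta_I^{\rm lo}=\zeta_I-\zeta_I^{\rm hi}$. Define

$$e^{\rm hi}=\sum_I\psi_I\zeta_I^{\rm hi},\qquad e^{\rm lo}=\sum_I\psi_I\zeta_I^{\rm lo},\qquad\mathcal N=\sum_I\Big(\frac{\|\zeta_I^{\rm hi}\|^2}{(k\beta)^2}+\|B^{1/2}\zeta_I^{\rm lo}\|^2\Big).$$

Let $\lambda_j$ be the eigenvalues of $B$. Since $\min\{1,v^2\}\le v$ for $v\ge0$, and $\operatorname{tr}B^{1/2}\le d+2\sqrt\Lambda S$, we get

$$\mathbb E\mathcal N\le2\mu'\sum_{k\in\mathcal K}\frac Tk\sum_j\min\{1,(k\beta)^2\lambda_j\}\le2\mu'\Lambda\beta T\operatorname{tr}B^{1/2}\lesssim\eta^2\Delta.\tag{17}$$

By (11), $\mathcal T$ is a nonnegative combination of the operators $\beta$ and $\mathsf L^j\partial$ ($j\ge0$), with total weight at most $\Lambda+1$. If $\mathcal T_0$ is one of these operators, then $\mathcal T_0\psi_I$ is supported on a translate of $[b,b+4k]$, and $\mathrm{TV}(\mathcal T_0\psi_I)\lesssim1/k$. Let $\mathbf 1_\tau$ denote truncation to $[1,\tau]$. We split the quantity in the lemma into three terms.

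First, (10) and Lemma 3 give

$$|\langle\hat g,\mathcal Te^{\rm hi}\rangle|=\beta^{-2}|\langle\mathcal Mw,\mathbf 1_\tau\mathcal Te^{\rm hi}\rangle|\lesssim\beta^{-2}\|w\|_{\mathcal M}\Big(\sum_I\frac{\|\zeta_I^{\rm hi}\|^2}{k^2}\Big)^{1/2}\le\sqrt{W\mathcal N}.$$

Second, Lemmas 3 and 5 give

$$|\langle g,\mathcal Te^{\rm lo}\rangle|\lesssim\|B^{-1/2}g\|_{\mathcal M}\,\|\mathbf 1_\tau B^{1/2}e^{\rm lo}\|_{\mathcal M}\lesssim\sqrt{W\mathcal N}.$$

By (17), both terms have expectation $\lesssim\eta\,\mathbb EW$.

For the third term, it suffices to bound $\langle\xi,\mathcal T_0e^{\rm lo}\rangle$ for each $\mathcal T_0$. For a block $I'$ of length $k'$, define $h_{I,I',i}$ by

$$|\langle\nu_{I,i},\mathcal T_0\psi_{I'}\rangle|=h_{I,I',i}\,V_{I,i}\sqrt\mu\,o_{I,i},$$

taking it to be zero if $o_{I,i}=0$. These numbers have two properties.

- We have $\sum_{I'}h_{I,I',i}\lesssim1$. Indeed, $\sum_{I'}|\psi_{I'}(t)|\le C\Lambda$. For $\mathcal T_0=\mathsf L^j\partial$, use summation by parts and (12). For $\mathcal T_0=\beta$, use (12) and $\beta k\lesssim1$.
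- We have $h_{I,I',i}\lesssim\bar h_{I,I'}$, where $\bar h_{I,I'}=\min\{1,k/k'\}$ if $[b,b+4k)$ meets the support of $\mathcal T_0\psi_{I'}$, and $\bar h_{I,I'}=0$ otherwise. This follows from $|\mathcal T_0\psi_{I'}|\lesssim1/k'$. The numbers $\bar h$ are deterministic, and counting overlaps at each scale gives $\sum_I\bar h_{I,I'}\lesssim1$.

The arithmetic-geometric mean inequality now gives

$$|\langle\xi,\mathcal T_0e^{\rm lo}\rangle|\lesssim\eta\mu\sum_{I,i}V_{I,i}\,o_{I,i}^2+\frac1\eta\sum_{I,I',i}\bar h_{I,I'}V_{I,i}\,(a_i^\top\zeta_{I'}^{\rm lo})^2 .$$

The first part has expectation $\lesssim\eta\,\mathbb EW$, by independence and Lemma 4. In the second part, condition on $U$ and apply (16), then average the variables $V_{I,i}$. Since $\sum_ia_ia_i^\top\preceq B$, the calculation in (17) shows that its expectation is $\lesssim\eta\Delta$. □

Combining the lemmas, we obtain the guarantee for one run.

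**Proposition 1.** *With probability at least $1/2$, Algorithm 1 returns a point whose objective gap is at most $7\Delta/8$.*

*Proof.* For $t\ge1$,

$$g_t^\top(x_t-x_{t-\ell})=F(x_t)-F(x_{t-\ell})+D(x_{t-\ell},x_t).$$

Summed over $t\ge1$, the function values telescope to $-\ell(F(0)-F(x^*))\ge-2\ell\Delta$. Hence

$$\langle g,\partial x\rangle\ge-2\Delta,\qquad\langle g,\mathcal M(x-x^*)\rangle\ge\beta Z+Q-2\Lambda\Delta.\tag{18}$$

We compare these inequalities with the dynamics. On $[1,\tau]$ we have $w=\partial u+\partial w$, so (10) gives

$$\beta^{-2}\|w\|_{\mathcal M}^2=-\langle\hat g,\partial u\rangle-\langle\hat g,\partial w\rangle.\tag{19}$$

The sequence $v=\mathcal M(u-x^*)$ satisfies $v_1=-\beta x^*$ and $v_{t+1}=v_t-\beta^2\hat g_t$. Telescoping $\|v_t\|^2$, and using $\frac12\|x^*\|^2\le2\Delta$, gives

$$\langle\hat g,\mathcal M(u-x^*)\rangle\le\frac12\|x^*\|^2+\frac{\beta^2}2\|\hat g\|^2\le2\Delta-\frac12\langle\hat g,\mathcal Mw\rangle.\tag{20}$$

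By Lemmas 3 and 5,

$$\mathbb E|\langle\hat g,\mathcal Tw\rangle|\lesssim\sigma\beta\,\mathbb EW=\eta\,\mathbb EW .$$

By Lemmas 6 and 7,

$$\mathbb E\big|\langle\hat g,\mathcal T(u-x^*)\rangle-\langle g,\mathcal T(x-x^*)\rangle\big|\lesssim\eta\,\mathbb EW .$$

Therefore (18)–(20) imply $\mathbb EW\le(2\Lambda+5)\Delta+\Lambda^C\eta\,\mathbb EW$. Since $\mathbb EW$ is finite,

$$\mathbb EW\le3\Lambda\Delta.\tag{21}$$

We now show that the run is unlikely to stop early. Since $\delta_I^2u=\sum_{t=b-k}^{b-1}(w_t-w_{t-k})$, Lemma 3(a) gives

$$\sum_{I:\,b\le\tau}\|\alpha_I\|^2\le\sum_{k\in\mathcal K}\frac{\|w-\mathsf L^kw\|^2}{k\beta^2\mu'}\lesssim\frac W{\mu'}.$$

By (6) and (21), both this sum and the number of nonzero integers have expectation $\lesssim(d+S)\eta^{-2}\le\eta M$. If line 5 stops the run, one of the two exceeds $M$. This has probability $\lesssim\eta$.

Let $Y$ be the number of pairs with $U_{I,i}\le\bar p_{I,i}$. For a fixed transcript, $\mathbb E_U\exp(Y-2\Pi)\le1$. By (14), Lemma 4 and (21), we get $\mathbb EY\lesssim(n+d+S)\eta^{-9}$. The run reads at most $\Lambda Y+O(n)$ rows, so the limit in line 6 is exceeded with probability $\lesssim\eta$.

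If neither line stops the run, convexity gives $F(\frac1T\sum_{t=1}^Tx_t)-F(x^*)\le Z/T$. By (21), $\mathbb EZ/T\le3\Delta/1000$. Hence $Z/T\le\Delta/10$ with probability at least $0.97$, and Lemma 1 completes the proof. □

*Proof of Theorem 1.* Strong convexity and smoothness give

$$P(0)-P^*\le\frac12\|\nabla P(0)\|^2\le(1+\sigma^2)(P(0)-P^*).$$

By Proposition 1, each stage preserves the bound $P(\bar x)-P^*\le\Delta$, except with probability at most $\delta/L$. After $L$ stages, $\Delta\le\epsilon(P(0)-P^*)$.

Each run has $T=\tilde O(\sigma)$ iterations, and its reads are limited by lines 5 and 6. The remaining costs were bounded in Section 2.3. □

**Remark 1.** In the notation of (1), we may take $S=\max\{1,\|A\|_*/\sqrt{n\lambda\gamma}\}$, which gives (3). For dense data, the time per digit is $\tilde O((n+d)(d+S))$. When $d\le n$, this is never worse than the bound for accelerated primal coordinate descent, up to logarithms. When $n$ and $d$ are comparable, the same holds for SPDC. For very unbalanced matrices, SPDC may take less time.

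**Remark 2.** The value of $S$ need not be known. Let $K=1+\|A\|_F^2$. Try $\sigma=S=1,2,4,\dots$ with target accuracy $\epsilon/K^2$, and stop when $\|\nabla P(x)\|^2\le\epsilon\|\nabla P(0)\|^2/K$. This test certifies relative accuracy $\epsilon$. Once the guess is valid, the test is passed with probability at least $1-\delta$.

**Remark 3.** The memory bound matters when entries are generated on demand. For example, let $A$ be a random-feature matrix for a kernel matrix $G=\mathbb EAA^\top$. Concavity gives $\mathbb E\|A\|_*\le\operatorname{tr}G^{1/2}$. The term $\sum_i\sqrt{G_{ii}}$ arising from (2) is thus replaced by the sum of the square roots of the eigenvalues of $G$, and neither $A$ nor $G$ is stored.

## 3. SAMPLING FROM HISTORICAL GRADIENT MAPS

Rule (8) uses the current predictions of all examples. In this section, we show that the values recorded at earlier visits cannot replace them.

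Consider a method that starts from $x=0$ and $y=0$. In each iteration it selects an index $i$ and a primal point $x$. Say that example $i$ is *discovered* when it is first selected with $\phi_i'(a_i^\top x)\ne0$. Call the method *history-based* if both of the following hold.

- Its primal points are supported on columns in which some discovered row is nonzero.
- Its iterates and sampling distributions depend on the data only through the row norms and the examples discovered so far.

A dual proximal step leaves $y_i=0$ unchanged when $\phi_i'(a_i^\top x)=0$. Hence the class contains SPDC with uniform or row-norm sampling, SPDC-AIS and DSPDC-AIS, for all step sizes, exponents and mixing weights.

**Theorem 2.** *Let $n=m^3$, where $m\ge4$ is even. For every history-based method there is a normalized instance with $d=m$ and $\|A\|_*\le\sqrt2\,n$ that has the following property. With probability at least $1/2$, every primal point $x$ formed in the first $n^{4/3}/24$ iterations satisfies $\|x-x^\circ\|^2\ge\|x^\circ\|^2/5$, where $x^\circ$ minimizes $P$.*

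*Proof.* We hide the classical chain function (Nesterov, 2004) among examples with zero loss. Let $\mathbf e_j$ be the coordinate vectors. Take $m^2$ copies of each of

$$v_1=\sqrt2\,m\,\mathbf e_1,\qquad v_j=m(\mathbf e_j-\mathbf e_{j-1})\quad(2\le j\le m).$$

All rows have the same norm, and $\|A\|_*\le\sqrt m\,\|A\|_F=\sqrt2\,n$.

Call one copy of $v_j$ *link $j$*. Link 1 has loss $\frac12(1-z)_+^2$, and every other link has loss $\frac12(-z)_+^2$. The remaining losses are zero. Order the examples uniformly at random.

The optimality conditions give

$$x_j^\circ=\alpha\cosh\big(\theta(m+\tfrac12-j)\big),\qquad2\cosh\theta-2=m^{-2},$$

for some $\alpha>0$. Since $\theta\le1/m$, the entries of $x^\circ$ are within a factor $\cosh1$ of each other. Thus $\|x-x^\circ\|^2\ge\|x^\circ\|^2/5$ whenever the last $m/2$ entries of $x$ vanish.

Suppose that exactly the links $1,\dots,j$ have been discovered. The primal points are then supported on the first $j$ coordinates, so only link $j+1$ can be discovered next. At the moment link $j$ is discovered (or at the start, if $j=0$), the position of link $j+1$ is uniform among the other $n-j$ positions, given the history. Until that position is selected, the run does not depend on it. The probability of discovering it within $n/4$ further iterations is therefore at most $n/(4(n-j))\le1/3$.

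Among the first $m/2$ discoveries, the expected number that take at most $n/4$ iterations is at most $m/6$. By Markov's inequality, with probability at least $1/2$, more than $m/6$ of them take longer. They then need more than $nm/24$ iterations in total. Averaging over the order gives a fixed instance. □

On these instances, MSPDC reaches any inverse-polynomial accuracy with $\tilde O(n)$ reads. History-based methods need $\Omega(n^{4/3})$ iterations, which is the order of the SPDC bound in (2).

## 4. Conclusion

We have shown that doubly adaptive sampling gives a polynomial improvement over the known complexity of accelerated coordinate methods. For every smooth convex loss, the sums of row or column norms can be replaced by the nuclear norm, using nearly linear memory. We have also shown that historical gradient maps are not enough to obtain this improvement.

The result is theoretical: the logarithmic factors are large, and we report no experiments. We have not proved that (3) is optimal. Extending it to nonsmooth regularizers, such as the elastic net, remains open.
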